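# A direct convergence proof for sequential unconstrained minimization algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Byrne's sequential unconstrained minimization algorithms (SUMMA) minimize a continuous function $f$ over the closure $C$ of a set $D\subseteq R^J$. The $k$th iterate $x^k\in D$ minimizes $G_k=f+g_k$ over $D$, where the auxiliary functions $g_k$ are finite and nonnegative on $D$ and satisfy
$$g_{k+1}(x)\leqslant G_k(x)-G_k(x^k).$$
The main theorem of the theory says that $f(x^k)$ then decreases to the infimum of $f$ over $C$. The earlier proofs known to us either argue by contradiction about the successive differences of a sequence $\{g_k(z)\}$, or sum those differences. We give a proof that does neither. After the usual descent step, it consists of one chain of inequalities,
$$f(x^k)\leqslant G_k(x)-g_{k+1}(x)\leqslant f(x)+\Big[g_k(x)-\inf_j g_j(x)\Big],$$
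in which the bracket has infimum zero over $k$ by definition. No convexity is needed, and the infimum of $f$ need not be finite or attained. The same argument covers the SUMMA2 class of descent methods. It also covers methods with a nonnegative barrier and weights decreasing strictly to zero, some of which are not in SUMMA2.

## 1. Introduction

A reconstruction in an inverse problem is often defined as a minimizer of a function $f$, measuring the misfit to the data, over a set $C$ describing what is known in advance. A standard way to approach such a minimizer is to solve a sequence of easier problems [6]. At step $k$ we obtain $x^k$ by minimizing
$$G_k(x)=f(x)+g_k(x) \tag{1.1}$$
over a set $D$ whose closure is $C$. We take $f$ to be continuous and the $g_k$ to be finite on $D$.

In [2] Byrne found a single condition on the auxiliary functions,
$$0\leqslant g_{k+1}(x)\leqslant G_k(x)-G_k(x^k),\qquad x\in D,\quad k=1,2,\ldots, \tag{1.2}$$
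that forces $\{f(x^k)\}$ to decrease to the constrained minimum value. This is theorem 6.1 of [2], the main theorem of that paper. Methods satisfying (1.2) form the SUMMA class. It contains barrier-function methods with weights $1/k$, proximal minimization of convex functions with Bregman distances, and the simultaneous multiplicative algebraic reconstruction technique.

The purpose of this note is to simplify the proof of that theorem. The shortest earlier proof we know is that of Byrne and Lee [4, section 2.1]. It supposes that the limit of $\{f(x^k)\}$ is too large, selects a point $z$ at which $f$ is smaller, and shows that $\{g_k(z)\}$ would have to fall by at least a fixed positive amount at every step. We avoid this whole argument by replacing $g_{k+1}$ in (1.2) with the *lower envelope*
$$g(x)=\inf_{j\geqslant 1}g_j(x). \tag{1.3}$$
The theorem can then be read off from the definition of an infimum. The earlier proof is already short, so the saving is a matter of steps and not of pages. The new argument also uses less, since it never looks at how $g_k(z)$ changes from one step to the next.

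We first recall two families of methods. Section 4 contains the complete proof of the theorem, together with its consequences for the iterates. We then return to the two families, and close with a comparison with earlier work.

## 2. Barrier-function methods (I)

Let $b:D\to[0,+\infty)$, and let the positive weights $\epsilon_k$ decrease strictly to zero. In a barrier-function method [6], $x^k$ minimizes $f+\epsilon_kb$ over $D$. For every $x$ in $D$ we then have
$$f(x^k)\leqslant f(x^k)+\epsilon_kb(x^k)\leqslant f(x)+\epsilon_kb(x). \tag{2.1}$$
The last term has infimum zero over $k$, so $\inf_kf(x^k)\leqslant f(x)$.

This classical argument is our model. It applies whenever the auxiliary functions have lower envelope zero.

## 3. Proximal minimization (I)

In proximal minimization, $x^k$ minimizes
$$f(x)+d(x,x^{k-1}), \tag{3.1}$$
where $d\geqslant0$ and $d(a,a)=0$. Here the envelope is usually not zero. For example, if $d(x,a)=\frac12\|x-a\|^2$, then $g(x)$ is half the squared distance from $x$ to the set of iterates, and the reasoning in (2.1) gives only $\inf_kf(x^k)\leqslant f(x)+g(x)$.

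Inequality (1.2) removes the unwanted term. It says that $G_k(x)$ exceeds the minimum of $G_k$ by at least $g_{k+1}(x)$, and hence by at least $g(x)$.

## 4. Convergence theorems for SUMMA

Let $D$ be a nonempty subset of $R^J$, and let $C=\overline D$. Unless stated otherwise, the results of this section use the following assumptions.

**Assumption 1.** The function $f:R^J\to(-\infty,+\infty]$ is continuous, and is finite at some point of $D$.

**Assumption 2.** For each $k\geqslant1$, the function $g_k$ maps $D$ into $[0,+\infty)$, and $x^k\in D$ minimizes $G_k=f+g_k$ over $D$.

**Assumption 3.** The inequalities (1.2) hold.

The first two assumptions make each $G_k(x^k)$ finite, as it must be for (1.2) to have a meaning. As in [4], we do not require $f$ to be bounded below or to attain its infimum, nor the $g_k$ to be continuous. We begin with the standard descent step.

**Proposition 4.1.** *The sequence $\{f(x^k)\}$ decreases to a limit $\beta\geqslant-\infty$. If $\beta$ is finite, then $g_k(x^k)\to0$.*

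**Proof.** Putting $x=x^k$ in (1.2) gives $g_{k+1}(x^k)=0$. Hence
$$f(x^{k+1})+g_{k+1}(x^{k+1})\leqslant G_{k+1}(x^k)=f(x^k),$$
and both assertions follow from $g_{k+1}\geqslant0$. $\square$

**Theorem 4.1.** *The limit $\beta$ is the infimum of $f$ over $C$. In particular, if $\hat x$ minimizes $f$ over $C$, then $\{f(x^k)\}$ decreases to $f(\hat x)$.*

**Proof.** For $x$ in $D$ and every $k$, inequality (1.2) gives
$$\beta\leqslant G_k(x^k)\leqslant G_k(x)-g_{k+1}(x)\leqslant f(x)+\Big[g_k(x)-\inf_jg_j(x)\Big]. \tag{4.1}$$
The bracket has infimum zero over $k$, so $\beta\leqslant f(x)$. By continuity this holds on all of $C$. Since $\beta$ is a limit of values of $f$ on $C$, it is their infimum. $\square$

Only finite numbers are subtracted in (4.1), so the cases $f(x)=+\infty$ and $\beta=-\infty$ need no separate treatment. If $g_1$ is allowed to take negative values, the proof of proposition 4.1 is unchanged, and we use (4.1) with $j,k\geqslant2$.

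This completes the proof of the main theorem. The statements about the iterates follow from it in the usual way.

**Theorem 4.2.** *Every cluster point of $\{x^k\}$ minimizes $f$ over $C$. If the restriction of $f$ to $D$ has bounded level sets, then $\{x^k\}$ is bounded. If, in addition, $f$ has a unique minimizer $\hat x$ over $C$, then $x^k\to\hat x$.*

**Proof.** A cluster point $x^*$ lies in $C$, and $f(x^*)=\beta$ by continuity. All the iterates lie in $\{x\in D\mid f(x)\leqslant f(x^1)\}$. A bounded sequence with only one cluster point converges. $\square$

**Corollary 4.1.** *If $f$ and $C$ are convex and $f$ has a unique minimizer $\hat x$ over $C$, then $x^k\to\hat x$.*

**Proof.** Suppose that $\|x^k-\hat x\|\geqslant r>0$ for infinitely many $k$. For those $k$, let $y^k$ be the point of the segment $[\hat x,x^k]$ at distance $r$ from $\hat x$. By convexity, $y^k\in C$ and $f(y^k)\leqslant f(x^k)$. The $y^k$ have a cluster point $y\in C$, with $\|y-\hat x\|=r$ and $f(y)\leqslant\beta=f(\hat x)$. This contradicts uniqueness. $\square$

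The convexity of $C$ is used, though not stated, in corollary 6.1 of [2], and it cannot be dropped. To see this, take
$$C=D=\{(0,0)\}\cup\{(u,1/u)\mid u\geqslant1\},\qquad f(u,v)=v^2,$$
with $g_1=2-2v$ and $g_{k+1}=k(v-1/k)^2$. Each $G_k$ equals $k(v-1/k)^2$ plus a constant, so $x^k=(k,1/k)$ and (1.2) holds. The unique minimizer is $(0,0)$, yet $\{x^k\}$ is unbounded.

For the next two sections we record how little the proof of theorem 4.1 uses.

**Proposition 4.2.** *Let assumption 1 hold, let $\{x^k\}$ be any sequence in $D$, and let $h_k:D\to[0,+\infty)$ satisfy*
$$f(x^k)\leqslant f(x)+\Big[h_k(x)-\inf_jh_j(x)\Big] \tag{4.2}$$
*for all $x$ in $D$ and all $k$. Then $\inf_kf(x^k)$ is the infimum of $f$ over $C$.*

**Proof.** Take the infimum over $k$ in (4.2), and pass from $D$ to $C$ by continuity. $\square$

## 5. Barrier-function methods (II)

Let assumption 1 hold, and let $x^k$ be as in section 2. Inequality (2.1) is exactly (4.2) with $h_k=\epsilon_kb$, so the method need not be rewritten to fit (1.2).

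The sequence $\{f(x^k)\}$ is also decreasing, by a standard argument [6]. With $t_k=1/\epsilon_k$, we have
$$t_kf(x^k)+b(x^k)\leqslant t_kf(x^{k+1})+b(x^{k+1}),$$
$$t_{k+1}f(x^{k+1})+b(x^{k+1})\leqslant t_{k+1}f(x^k)+b(x^k).$$
Adding these gives $(t_{k+1}-t_k)(f(x^{k+1})-f(x^k))\leqslant0$. We thus recover the classical fact that $f(x^k)$ decreases to the infimum of $f$ over $C$, however slowly the weights tend to zero.

### 5.1. An illustration

The proofs in [2, 4] rest on the one-step inequality
$$f(x^k)\leqslant f(x)+h_k(x)-h_{k+1}(x),\qquad x\in D, \tag{5.1}$$
with $h_k=g_k$. Byrne and Lee say that a method is in the class SUMMA2 if (5.1) holds for some finite nonnegative functions $h_k$. Clearly (5.1) implies (4.2). The following example satisfies (4.2), but fails (5.1) for every choice of the $h_k$.

Let $D=(-1,+\infty)$, $f(x)=x^2$, $b(x)=1/(1+x)$ and $\epsilon_k=k^{-1/2}$. The minimizer $x^k$ solves $2x(1+x)^2=\epsilon_k$. Therefore $0<x^k<1$ and $x^k\geqslant\epsilon_k/8$, so that
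$$f(x^k)\geqslant\frac1{64k}.$$
If (5.1) held, then summing it at $x=0$ would give $\sum_kf(x^k)\leqslant h_1(0)<+\infty$, which is false. So our argument applies where the inequality behind the earlier proofs is unavailable.

## 6. Proximal minimization (II)

By proposition 4.2, a SUMMA2 method with decreasing values $f(x^k)$ has $f(x^k)\to\inf_Cf$ under assumption 1. This result is due to Byrne and Lee [4], who also noted that it covers the method of Auslender and Teboulle [1]. We include the verification, since it recovers theorem 9.3 of [2] without repeating a convergence argument.

**Theorem 6.1.** *Let assumption 1 hold, with $f$ convex. Let $d$ and $H$ map $D\times D$ into $[0,+\infty)$, with $d(a,a)=0$, and let $x^0\in D$. For each $k\geqslant1$, suppose that $x^k$ minimizes (3.1) over $D$ and lies in the interior of $D$, that $f$ and $d(\cdot,x^{k-1})$ are differentiable at $x^k$, and that*
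$$\langle\nabla_1d(x^k,x^{k-1}),x-x^k\rangle\leqslant H(x,x^{k-1})-H(x,x^k)$$
*for all $x$ in $D$, where $\nabla_1$ is the gradient in the first variable. Then $\{f(x^k)\}$ decreases to the infimum of $f$ over $C$.*

**Proof.** Comparing the values of (3.1) at $x^k$ and $x^{k-1}$ gives $f(x^k)\leqslant f(x^{k-1})$. Since $\nabla f(x^k)=-\nabla_1d(x^k,x^{k-1})$, convexity gives
$$f(x^k)\leqslant f(x)+\langle\nabla_1d(x^k,x^{k-1}),x-x^k\rangle\leqslant f(x)+H(x,x^{k-1})-H(x,x^k).$$
So (4.2) holds with $h_k=H(\cdot,x^{k-1})$. $\square$

## 7. Related work

### 7.1. Proofs by contradiction

Theorems 4.1 and 4.2, the descent step, and the rearrangement of (1.2) in the middle of (4.1) are Byrne's [2]. Byrne and Lee [4] shortened the proof of the main theorem and stated it for an arbitrary set, with no minimizer assumed. Lange, Won, Landeros and Zhou [7, section 4.1] also argue by contradiction, in the language of majorization-minimization.

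After the descent step, the proof in [4] proceeds as follows:

1. It assumes the conclusion false and chooses $z$ with $f(z)<\beta$.
2. It obtains (5.1) from (1.2).
3. It deduces that $g_k(z)-g_{k+1}(z)\geqslant\beta-f(z)>0$ for all $k$.
4. It invokes the fact that no nonnegative sequence behaves in this way. This fact is proved by summing the differences, or by showing that the sequence converges and so its differences tend to zero.

Our proof keeps the second step. The other three are replaced by the inequality $g_{k+1}\geqslant\inf_jg_j$ and the definition of an infimum.

### 7.2. Alternating minimization and summation

A lemma of Csiszár and Tusnády [5, lemma 1], restated in [9, lemma 2], says that real sequences with $a_n+b_n\leqslant b_{n-1}+c$ and $\limsup b_n>-\infty$ satisfy $\liminf a_n\leqslant c$. It contains the limiting step of the main theorem, and we have not used it. The connection between their five-point property and SUMMA is explained in [3].

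Léger and Aubin-Frankowski [8, theorem 2.3] sum the analogue of (5.1) for alternating minimization to obtain a rate. For SUMMA, the same computation gives $f(x^n)\leqslant f(x)+g_1(x)/n$ for $x$ in $D$. That route is longer than (4.1), but it yields an estimate, which ours does not.

### 7.3. The origin of the argument

Taking an infimum over $k$ in (2.1) belongs to the classical theory of barrier methods [6]. Comparing a shifted sequence with its own infimum or supremum is also familiar, from the textbook deduction of the Archimedean property from completeness. Our contribution is to apply these devices to the lower envelope of the auxiliary functions in (1.2), so that the SUMMA theorem is proved in the same way as the barrier theorem. We do not know of an earlier proof along these lines.
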